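\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sm}{\boldsymbol{\sigma}}
\newcommand{\sk}{\mathbf{s}}
\newcommand{\yh}{\hat y}
\newcommand{\ph}{\hat p}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sur}{\mathrm{Sur}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
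\newcommand{\eps}{\varepsilon}

\title{\textbf{Bandit Logistic Regression:\\ The Price of Being Efficient}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multinomial logistic regression with $K$ classes and $d$ features when the learner is told only whether its guess was right. The likelihood of this feedback is not log-concave, and to our knowledge no polynomial-time algorithm was known to compete with the Bayes classifier at rate $\sqrt n$ without an exponential dependence on the predictor norm $B$. We give a polynomial-time algorithm with regret $O(K\sqrt{dn\log(Bn)})$. It plays a regularized log-optimal portfolio against a posterior that is updated only after correct guesses. We then show that the minimax regret for long horizons is smaller, namely $\tilde\Theta(\sqrt{dKn})$, which is also the rate when all labels are revealed. Under the learning with errors (LWE) assumption, no polynomial-time algorithm improves on $K\sqrt{dn}$ by a polynomial factor. Bandit feedback is therefore statistically free in this model, but costs efficient learners a factor of $\sqrt K$.

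The same techniques determine the efficient rate in the adversarial problem of \citet{AR09}, where mistakes are compared with the logistic loss of the best linear predictor. Regret $O(dK^2\log(Bn))$ is possible there without computational constraints. Under subexponential LWE, the $\tilde O(K\sqrt{dn})$ bound of \citet{FKLMS18} has the optimal exponents in $n$, $d$ and $K$ among polynomial-time algorithms, and the $\sqrt n$ barrier holds already for three classes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multinomial logistic regression is the standard probabilistic model for choosing one of $K$ classes from $d$ features. Often the true class is not observed: the learner proposes an answer and finds out only whether it was accepted. This is the bandit multiclass protocol of \citet{KST08}.

Much of the work on efficient algorithms for this protocol compares the learner's mistakes with a convex surrogate loss of the best linear predictor. \citet{FKLMS18} used improper logistic regression to obtain surrogate regret $\tilde O(K\sqrt{dn})$ over $n$ rounds, with only logarithmic dependence on the norm bound $B$. \citet{vdH20} obtained a dimension-free $\sqrt n$ bound that is polynomial in $B$. When labels are noisy, however, the surrogate loss exceeds the Bayes error by an amount linear in $n$. These guarantees therefore do not show that the learner approaches the best classifier, even if the logistic model is exactly right.

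To compete with the best classifier one can use a reduction from contextual bandits to regression \citep{FR20,FK21}. This gives regret $\tilde O(K\sqrt{dn})$, but the regression problem is not convex, because a wrong guess says only that the label is one of the other $K-1$ classes. Exploring uniformly and running logistic regression on the exploration rounds is efficient, but gives a rate of $n^{2/3}$. Efficient $\sqrt n$ bounds are known for different problems, in which class probabilities are linear in the features \citep{CG13} or the multinomial outcome is revealed \citep{AT21}.

This paper determines both the statistical and the computational rate. The difference between them comes from the use of wrong guesses. First, we give a polynomial-time algorithm whose regret to the Bayes classifier is $O(K\sqrt{dn\log(Bn)})$ (Section~\ref{sec:efficient}). It discards every round on which it was wrong. Second, we show that an inefficient algorithm that uses these rounds has regret $O(\sqrt{dKn\log(Bn)})$, up to an additive term that is polylogarithmic in $n$ and $B$ (Section~\ref{sec:minimax}). This matches a lower bound that holds with full information. By contrast, for general finite classes and adversarial labels, bandit feedback can cost a factor of $\sqrt K$ even without computational constraints \citep{ECKMM24}. Third, we show under the LWE assumption that our first algorithm has the optimal exponents among all polynomial-time algorithms (Section~\ref{sec:lower}).

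We also apply the lower bound technique to adversarial labels and the logistic surrogate (Section~\ref{sec:surrogate}). Table~\ref{tab:rates} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Setting and benchmark & Any algorithm & Polynomial time\\
\hline
Logistic labels, Bayes classifier & $\sqrt{dKn}$ & $K\sqrt{dn}$\\
Arbitrary labels, logistic loss, $K\ge3$ & at most $dK^2$ & $K\sqrt{dn}$\\
\hline
\end{tabular}
\caption{Regret rates, omitting factors of $\log(Bn)$. The upper left entry holds once $n$ exceeds a fixed polynomial in $d$, $K$ and $\log B$. The lower bounds in the last column are conditional and lose a factor $n^{\eps}$ for arbitrarily small $\eps>0$. The upper bound in the lower right entry is due to \citet{FKLMS18}.}
\label{tab:rates}
\end{table}

\subsection{Preliminaries}\label{sec:prelims}

\paragraph{Notation.} Norms are Euclidean unless marked otherwise, and logarithms are natural. Contexts lie in the unit ball of $\R^d$. There are $K\ge2$ classes, and $\Delta_K$ is the simplex over $[K]=\{1,\dots,K\}$. For $B\ge1$, let $\cW$ be the set of matrices $W\in\R^{K\times d}$ whose rows satisfy $\|W_k\|\le B$. The softmax map is $\sm(z)_k=e^{z_k}/\sum_je^{z_j}$ and the logistic loss is $\ell(z,y)=-\log\sm(z)_y$. Throughout,
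\[
D:=dK\log(4Bn)+1 .
\]
The learner knows $n,d,K,B$. It is \emph{efficient} if its running time is polynomial in these four numbers and in the bit length of the contexts.

\paragraph{Bandit logistic regression.} In round $t$ the learner sees $x_t$, chooses $\pi_t\in\Delta_K$, guesses $\yh_t\sim\pi_t$, and observes only $\ind\{\yh_t=y_t\}$. In the \emph{well-specified} setting there is an unknown $W^\star\in\cW$. The context $x_t$ may depend arbitrarily on the past, and $y_t$ is then drawn from $p^\star_t=\sm(W^\star x_t)$, independently of $\yh_t$. The regret to the Bayes classifier is
\[
\Reg_n=\E\sum_{t=1}^n\Big(\max_kp_t^\star(k)-\ip{\pi_t}{p_t^\star}\Big).
\]
In the \emph{adversarial} setting the sequence $(x_t,y_t)_{t\le n}$ is arbitrary and chosen in advance, possibly at random. The surrogate regret is
\[
\Sur_n=\E\Big[\sum_{t=1}^n\ind\{\yh_t\ne y_t\}-\inf_{W\in\cW}\sum_{t=1}^n\ell(Wx_t,y_t)\Big].
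\]

\paragraph{Learning with errors.} Our upper bounds are unconditional. The computational lower bounds use the LWE problem of \citet{Regev09} with a binary secret. For each dimension $\kappa$, fix a modulus $20\le q\le\mathrm{poly}(\kappa)$ and a distribution $\chi$ on the integers in $[-q/10,q/10]$. For a secret $\sk$ uniform in $\{0,1\}^\kappa$, an LWE sample is $(a,\ \ip a\sk+e\bmod q)$, with $a$ uniform in $\Z_q^\kappa$ and $e\sim\chi$. We say that LWE is \emph{$T$-hard} if, for all large $\kappa$, no circuit of size $T(\kappa)$ distinguishes independent LWE samples with a common secret from uniform samples with advantage more than $1/10$.

\begin{assumption}[LWE]\label{ass:poly}
For some choice of $q$ and $\chi$, LWE is $T$-hard for every polynomial $T$.
\end{assumption}
\begin{assumption}[Subexponential LWE]\label{ass:subexp}
For some choice of $q$ and $\chi$ and some $\alpha\in(1/2,1)$, LWE is $2^{\kappa^\alpha}$-hard.
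\end{assumption}
The usual choice of $\chi$ is a discrete Gaussian with its negligible tail removed. Binary secrets are as hard as uniform ones, up to a logarithmic factor in the dimension and a polynomial factor in the noise \citep{BLPRS13,Mic18}.

\section{Improved Rates for Bandit Logistic Regression}\label{sec:efficient}

Suppose that the learner guesses from $\pi$ and the label has law $p=\sm(Wx)$. Conditional on a correct guess, the label equals $k$ with probability
\begin{equation}\label{eq:conditional}
\frac{\pi_kp_k}{\ip\pi p}=\sm(Wx+\log\pi)_k .
\end{equation}
This is again a logistic model, with a known offset. Its likelihood is log-concave and needs no importance weights.

The difficulty is to choose $\pi$. We need every round with large regret to be informative about \eqref{eq:conditional}, although the prediction problem itself depends on $\pi$ and correct guesses may be rare. Write a prediction for \eqref{eq:conditional} as $(\pi_kr_k)_{k\in[K]}$. The next proposition gives a sufficient condition on the pair $(\pi,r)$.

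\begin{proposition}\label{prop:oneround}
Let $0<\lambda\le1/(2K)$. Suppose that $\pi\in\Delta_K$ and $r\in\R^K$ have positive entries, $\ip\pi r=1$, and
\begin{equation}\label{eq:balance}
r_k+\lambda/\pi_k\le1+2\lambda K\qquad\text{for all }k\in[K].
\end{equation}
For $p\in\Delta_K$ put $s=\ip\pi p$, $\omega_k=\pi_kp_k/s$ and $\hat\omega_k=\pi_kr_k$. Then
\[
\max_kp_k-s\le4\lambda Ks+\frac8\lambda\,s\,\KL(\omega\|\hat\omega).
\]
\end{proposition}
\begin{proof}
Let $k$ maximize $p_k$. Put $\Delta=p_k-s\ge0$, $g=\sqrt{p_k}-\sqrt{sr_k}$ and $u=\lambda/\pi_k$. By \eqref{eq:balance}, $u\le2$. Relative entropy dominates squared Hellinger distance, so
\[
I:=s\,\KL(\omega\|\hat\omega)\ge s\big(\sqrt{\omega_k}-\sqrt{\hat\omega_k}\big)^2=\lambda g^2/u .
\]
Hence $p_k-sr_k=2g\sqrt{p_k}-g^2\le up_k/4+4g^2/u\le up_k/4+4I/\lambda$. Condition \eqref{eq:balance} also gives $sr_k-s\le2\lambda Ks-us$. Adding the two inequalities,
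\[
\Delta\le2\lambda Ks-us+\frac{u(s+\Delta)}4+\frac{4I}\lambda\le2\lambda Ks+\frac\Delta2+\frac{4I}\lambda .\qedhere
\]
\end{proof}

Given a posterior $P$ on $\cW$, the Bayesian mixture of the predictions \eqref{eq:conditional} corresponds to
\begin{equation}\label{eq:r}
r_k(\pi)=\E_{W\sim P}\Big[\frac{\sm(Wx)_k}{\ip\pi{\sm(Wx)}}\Big].
\end{equation}
With this choice, \eqref{eq:balance} is a fixed point condition on $\pi$. It can be solved because $r(\pi)$ is the gradient of the concave function $\pi\mapsto\E_{W\sim P}\log\ip\pi{\sm(Wx)}$. This leads to Algorithm~\ref{alg:kelly}.

\begin{algorithm}[h]
\caption{Log-optimal guessing, with $\lambda=\min\{\sqrt{2D/(Kn)},\,1/(2K)\}$}\label{alg:kelly}
\begin{algorithmic}[1]
\State Let $P_1$ be uniform on $\cW$.
\For{$t=1,\dots,n$}
\State Observe $x_t$ and compute
\[
\pi_t=\arg\max_{\pi\in\Delta_K}\ \E_{W\sim P_t}\log\ip\pi{\sm(Wx_t)}+\lambda\sum_{k=1}^K\log\pi_k .
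\]
\State Guess $\yh_t\sim\pi_t$.
\State If the guess is right, set $P_{t+1}(W)\propto P_t(W)\,\sm(Wx_t+\log\pi_t)_{\yh_t}$. Otherwise set $P_{t+1}=P_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:efficient}
In the well-specified setting, Algorithm~\ref{alg:kelly} satisfies
\[
\Reg_n\le12\sqrt{KDn}=O\big(K\sqrt{dn\log(4Bn)}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:efficient}. It never uses the normalization of the softmax. The theorem therefore holds whenever guess $k$ is accepted with probability $c_te^{\ip{W_k^\star}{x_t}}$, where $c_t>0$ is unknown and chosen by an adversary before the guess. For example, correct answers may go unacknowledged at a rate that changes arbitrarily from round to round.

Each $P_t$ is log-concave and each $\pi_t$ solves a concave program, which gives the following result (Appendix~\ref{app:implementation}).

\begin{proposition}\label{prop:time}
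Algorithm~\ref{alg:kelly} has an efficient randomized implementation that satisfies the bound of Theorem~\ref{thm:efficient}.
\end{proposition}

\paragraph{Relation to earlier methods.} Identity \eqref{eq:conditional} is the classical offset correction for outcome-dependent sampling \citep{PP79}. The posterior mixture and its logarithmic dependence on $B$ come from \citet{KN05} and \citet{FKLMS18}. Without the barrier term, $\pi_t$ is a log-optimal portfolio in the sense of \citet{Kelly56}, where the classes are assets with returns $\sm(Wx_t)$. Barrier exploration and per-round inequalities in the style of Proposition~\ref{prop:oneround} are used by \citet{FR20}, \citet{FGMZ20} and \citet{FK21}. Those reductions first estimate the rewards and then choose $\pi_t$. Here the estimate depends on $\pi_t$, and the logarithmic objective determines both at once.

\section{Beyond Efficient Algorithms}\label{sec:minimax}

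We now drop the constraint on running time. One bit per round then turns out to be as useful as the label itself, up to logarithmic factors and a lower-order term.

\begin{theorem}\label{thm:minimax}
In the well-specified setting, Algorithm~\ref{alg:minimax} (Appendix~\ref{app:minimax}) satisfies
\[
\Reg_n\le6\sqrt{Dn}+O(K^6D^2).
\]
\end{theorem}

\begin{proposition}[Lower bound]\label{prop:statlower}
There are absolute constants $c,C>0$ such that the following holds. If $d\ge4$, $n\ge dK$ and $B\ge C\sqrt d\,K^2\log n$, then every algorithm has $\Reg_n\ge c\sqrt{dKn}$ on some well-specified i.i.d.\ instance, even if it observes $y_t$ after every round.
\end{proposition}

Here is the idea behind Theorem~\ref{thm:minimax}. General contextual bandit algorithms pay a factor $\sqrt K$ because they keep testing classes that they believe to be unlikely. In the logistic model this can be avoided. Log-odds are linear in $x$, so a small number of exploration rounds determines the ratios between the probabilities of all likely classes. If some supposedly unlikely class is in fact the best one, it must then take its mass proportionally from all the likely classes. The learner notices this as an excess of wrong guesses on its favorite class, without trying the unlikely one. It can therefore restrict itself to classes whose estimated probability is at least half of the largest estimate $m$. There are at most $2/m$ of these, and their rewards have variance $O(m)$, so the number of classes cancels.

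\section{Lower Bounds for Efficient Algorithms}\label{sec:lower}

The argument above relies on finding the contexts where wrong guesses are in excess. That step is computationally hard.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:poly} holds. Fix $\eps\in(0,1/4)$ and an efficient algorithm. For all sufficiently large $n$ and all $d,K\ge n^\eps$ with $dK^2\le n^{1-\eps}$, there is a well-specified i.i.d.\ instance with $B=\lceil\sqrt d\,K^2n^\eps\rceil$ on which
\[
\Reg_n\ge n^{-\eps}K\sqrt{dn}.
\]
\end{theorem}

For example, take $d=K=\lceil n^{1/20}\rceil$. The additive term in Theorem~\ref{thm:minimax} is then negligible, and efficient algorithms are worse than the minimax algorithm by a factor $K^{1/2-o(1)}$.

We sketch the construction; the proof is in Appendix~\ref{app:lower}. The instance is a mixture of $N\approx dK$ blocks. Each block has a main class and a few hidden classes, chosen at random from $[K]$. A context in the block contains an encryption of a bit, which equals one with a small probability $\rho$. The label is the main class if the bit is zero, and a hidden class otherwise. A learner that keeps guessing the main class discovers each bit afterwards, but this does not help it decrypt the next one. It can escape only by guessing a hidden class on a round where that class is right, which takes about $K/\rho$ attempts. So it makes about $\min\{\rho n/N,\ K/\rho\}$ mistakes in each block. Optimizing $\rho$ gives $\sqrt{nKN}\approx K\sqrt{dn}$ mistakes in total.

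\paragraph{Comparison with prior lower bounds.} \citet{BPSTWZ19} proved a mistake lower bound for algorithms that ignore their wrong guesses, and showed that finding a linear classifier consistent with bandit feedback is NP-hard. Theorem~\ref{thm:lower} applies to all efficient algorithms, including improper ones. Its proof first establishes the bound for deterministic labels that are linearly separable with an inverse polynomial margin. So, under LWE, no efficient algorithm makes $\mathrm{poly}(d,K,1/\gamma)$ mistakes on all data with margin $\gamma$, a question raised by \citet{KST08}. The protocol matters here: every guess that produces feedback is charged. \citet{MHE26} obtain horizon-free bounds when feedback is collected by a uniform behavior policy.

Writing lattice decryption as an intersection of quadratic threshold functions is due to \citet{KS09}; see also \citet{Tiegel24}. Our packing of blocks is modeled on the lower bound of \citet{DH13}.

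\section{Application: Adversarial Bandit Multiclass Learning}\label{sec:surrogate}

\citet{AR09} asked for an efficient algorithm with $\sqrt n$ regret under the logistic loss. Theorem 3 of \citet{FKLMS18} gives an efficient algorithm with $\Sur_n=O(K\sqrt{dn\log(4Bn)})$. Without a limit on computation one can do much better.

\begin{proposition}\label{prop:surupper}
There is an algorithm with $\Sur_n=O(KD)=O(dK^2\log(4Bn))$ on every sequence.
\end{proposition}

For $K=2$ the feedback reveals the label, so logarithmic surrogate regret is attained efficiently by Theorem 1 of \citet{FKLMS18}. Our last result shows that this fails as soon as there is a third class.

\begin{theorem}\label{thm:three}
Suppose that Assumption~\ref{ass:subexp} holds. Fix $\eps\in(0,1/4)$ and an efficient algorithm. For all sufficiently large $n$, all $K\ge3$ and all $d\ge n^\eps$ with $dK^2\le n^{1-\eps}$, there is an i.i.d.\ instance with $B=\lceil\sqrt d\,K^2n^\eps\rceil$ on which
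\[
\Sur_n\ge n^{-\eps}K\sqrt{dn}.
\]
In particular, for $K=3$ and any $c>0$, no efficient algorithm has $\Sur_n\le\mathrm{poly}(d,B)\cdot n^{1/2-c}$.
\end{theorem}

The construction for Theorem~\ref{thm:lower} uses a growing number of hidden classes in each block, one for each multiple of the modulus. Here we merge almost all of them into one class, using a polynomial that decrypts correctly on a window of typical values. Such polynomials appear in hardness proofs for learning halfspaces with noise \citep{Daniely16,DKMR22,Tiegel23}. Outside the window the polynomial is enormous and may have the wrong sign, so it has a large logistic loss. We make its errors one-sided and assign them to a third class with a constant score. Each error then costs the comparator only $O(\log n)$. The proofs are in Appendix~\ref{app:surrogate}.

\section{Discussion}\label{sec:discussion}

In bandit logistic regression, wrong guesses carry enough information to recover the full-information rate. In the worst case an efficient learner cannot extract this information, and it loses essentially nothing by discarding it.

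Several questions remain. Algorithm~\ref{alg:kelly} relies on log-concave sampling and is not practical. We have not optimized the additive term in Theorem~\ref{thm:minimax}, and the computational lower bounds lose a factor $n^\eps$. Finally, the three-class instances of Theorem~\ref{thm:three} are not separable. We do not resolve the separable case with a constant number of classes. It is closely tied to learning intersections of two halfspaces, whose complexity is open \citep[see][]{APS26}.

\appendix

\section{Proofs}

For a nonempty set $A\subseteq[K]$, the gradient of $z\mapsto-\log\sum_{k\in A}\sm(z)_k$ is a difference of two probability vectors. This function is therefore $2$-Lipschitz for the $\ell_\infty$ norm. It follows that every negative log-likelihood $f$ used below satisfies
\begin{equation}\label{eq:lip}
|f(W)-f(W')|\le2\max_k\|W_k-W'_k\| .
\end{equation}
We fix a set $\cN\subseteq\cW$ of size at most $(1+4Bn)^{dK}$ such that every $W\in\cW$ has some $W^\circ\in\cN$ with $\max_k\|W_k-W_k^\circ\|\le1/(2n)$. Note that $\log(n|\cN|)=O(D)$.

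The next lemma is the standard volume argument, as used by \citet{FKLMS18}.

\begin{lemma}\label{lem:volume}
Let $f_1,\dots,f_n$ satisfy \eqref{eq:lip}, and let $P_t$ have density proportional to $\exp(-\sum_{i<t}f_i)$ on $\cW$. For every $W^\star\in\cW$,
\[
\sum_{t=1}^n\Big(-\log\E_{W\sim P_t}e^{-f_t(W)}-f_t(W^\star)\Big)\le D .
\]
\end{lemma}
\begin{proof}
The logarithms telescope to $-\log\E_{W\sim P_1}\exp(-\sum_tf_t(W))$. Let $\theta=1/(4Bn)$. The set $(1-\theta)W^\star+\theta\cW$ has $P_1$-measure $\theta^{dK}$. On this set each $f_t$ is at most $f_t(W^\star)+4B\theta=f_t(W^\star)+1/n$. Restricting the expectation to it proves the claim.
\end{proof}

\subsection{Proofs from Section~\ref{sec:efficient}}\label{app:efficient}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
If $n<8KD$, then $\Reg_n\le n\le\sqrt{8KDn}$. So assume $n\ge8KD$, in which case $\lambda=\sqrt{2D/(Kn)}$.

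Let $r_t$ be the vector \eqref{eq:r} for $P_t$, $x_t$ and $\pi_t$. The barrier forces $\pi_t$ into the relative interior of the simplex. By first-order optimality, $r_t(k)+\lambda/\pi_t(k)$ does not depend on $k$. Averaging over $k\sim\pi_t$ and using $\ip{\pi_t}{r_t}=1$ shows that its value is $1+\lambda K$. Thus \eqref{eq:balance} holds.

Let $f_t(W)=\ell(Wx_t+\log\pi_t,\yh_t)$ if $\yh_t=y_t$, and $f_t=0$ otherwise. The posteriors in Lemma~\ref{lem:volume} are then those of the algorithm. Define $s_t,\omega_t,\hat\omega_t$ as in Proposition~\ref{prop:oneround}, with $p=p_t^\star$. By \eqref{eq:conditional} and \eqref{eq:r}, the lemma says that on every sample path
\[
\sum_{t=1}^n\ind\{\yh_t=y_t\}\log\frac{\omega_t(\yh_t)}{\hat\omega_t(\yh_t)}\le D .
\]
Given the past, $x_t$ and $\pi_t$, the event $\yh_t=y_t=k$ has probability $s_t\omega_t(k)$. Taking expectations,
\begin{equation}\label{eq:budget}
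\E\sum_{t=1}^ns_t\,\KL(\omega_t\|\hat\omega_t)\le D .
\end{equation}
Proposition~\ref{prop:oneround} and $s_t\le1$ now give $\Reg_n\le4\lambda Kn+8D/\lambda=8\sqrt{2KDn}$.
\end{proof}

\subsection{Pseudocode and Proofs from Section~\ref{sec:minimax}}\label{app:minimax}

Write $p_{W,t}=\sm(Wx_t)$. Let $L_t(W)$ be the likelihood of the feedback in round $t$: it equals $p_{W,t}(\yh_t)$ after a correct guess and $1-p_{W,t}(\yh_t)$ after a wrong one. Put $\cL_t(W)=\sum_{i<t}\log L_i(W)$, and set
\[
\tau=\frac1{16K^2},\qquad\zeta=\frac1{32K},\qquad\gamma=\sqrt{n/D},\qquad\Gamma=2\log(n|\cN|).
\]

\begin{algorithm}[h]
\caption{Guessing among the likely classes}\label{alg:minimax}
\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
\State Observe $x_t$. Let $Q_t\propto e^{\cL_t}$ on $\cW$, $\ph_t=\E_{W\sim Q_t}p_{W,t}$, and $m_t=\max_k\ph_t(k)$.
\State Let $\cC_t=\{W\in\cN:\cL_t(W)\ge\max_{W'\in\cN}\cL_t(W')-\Gamma-1\}$.
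\State Let $S_t=\{k:\ph_t(k)\ge\tau\}$ and $A_t=\{k:\ph_t(k)\ge m_t/2\}\subseteq S_t$.
\If{some $W\in\cC_t$ and $k,l\in S_t$ have $\big|\ip{W_k-W_l}{x_t}-\log\frac{\ph_t(k)}{\ph_t(l)}\big|>\zeta$}
\State Let $\pi_t$ be uniform on $[K]$. \Comment{a \emph{probe}, with witness $(W,k,l)$}
\Else
\State Let $\pi_t(k)=\ind\{k\in A_t\}\cdot\frac{m_t}{\gamma(\nu_t-\ph_t(k))}$, where $\nu_t>m_t$ makes the sum one.
\EndIf
\State Guess $\yh_t\sim\pi_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Define
\[
I_t=\sum_k\pi_t(k)\Big(\sqrt{\ph_t(k)}-\sqrt{p_t^\star(k)}\Big)^2,\qquad
H_t(W)=\sum_k\pi_t(k)\Big(\sqrt{p_{W,t}(k)}-\sqrt{p_t^\star(k)}\Big)^2 ,
\]
and let $W^\circ\in\cN$ be the approximation of $W^\star$.

\begin{lemma}\label{lem:estimation}
We have $\E\sum_tI_t\le D$. Moreover, with probability at least $1-1/n$, the following holds for all $t$: $W^\circ\in\cC_t$, and every $W\in\cC_t$ satisfies $\sum_{i<t}H_i(W)\le2\Gamma+2$.
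\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:volume} with $f_t=-\log L_t$. The conditional expectation of the $t$-th summand is the average over $k\sim\pi_t$ of the relative entropy between Bernoulli variables with means $p_t^\star(k)$ and $\ph_t(k)$. This is at least $I_t$, which proves the first claim.

For fixed $W$, the conditional expectation of $\sqrt{L_t(W)/L_t(W^\star)}$ is an average of Hellinger affinities, and is at most $1-H_t(W)/2\le e^{-H_t(W)/2}$. So
\[
\exp\Big(\tfrac12\Big[\cL_t(W)-\cL_t(W^\star)+\sum_{i<t}H_i(W)\Big]\Big)
\]
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/n$ the bracket is at most $\Gamma$ for all $t$ and all $W\in\cN$. On this event $\max_{\cN}\cL_t\le\cL_t(W^\star)+\Gamma$. By \eqref{eq:lip}, $\cL_t(W^\circ)\ge\cL_t(W^\star)-1$, so $W^\circ\in\cC_t$. Finally, every $W\in\cC_t$ has $\cL_t(W)\ge\cL_t(W^\circ)-\Gamma-1\ge\cL_t(W^\star)-\Gamma-2$, which gives the last claim.
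\end{proof}

We count probes with a version of the eluder argument of \citet{RVR13}.

\begin{lemma}\label{lem:eluder}
Let $0<\eta<1$, $A>0$ and $T\le n$. Suppose that $x_t,v_t\in\R^d$ satisfy, for all $t\le T$,
\[
\|x_t\|\le1,\qquad\|v_t\|\le4B,\qquad|\ip{v_t}{x_t}|>\eta,\qquad\sum_{i<t}\min\{1,\ip{v_t}{x_i}^2\}\le A .
\]
Then $T\le3d\,\lceil A/\eta^2\rceil\log(1+16B^2n/\eta^2)$.
\end{lemma}
\begin{proof}
Distribute the indices, in order, among $\lceil A/\eta^2\rceil$ buckets. Put $t$ in a bucket whose current members contribute at most $\eta^2$ to the last sum in the statement; one exists by averaging. Since $\eta<1$, none of these terms is truncated. Let $V$ be $(\eta/4B)^2$ times the identity plus the sum of $x_ix_i^\top$ over the current members. Then $v_t^\top Vv_t\le2\eta^2$, so $x_t^\top V^{-1}x_t\ge1/2$ by Cauchy--Schwarz. Each insertion thus multiplies the determinant of the bucket's matrix by at least $3/2$. In total this determinant grows by a factor of at most $(1+16B^2n/\eta^2)^d$, which bounds the size of each bucket.
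\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We may assume $n\ge32K$, since otherwise the additive term covers the regret. The failure event in Lemma~\ref{lem:estimation} contributes at most $1$. Outside that event we split the rounds into four types, omitting the index $t$ when possible.

\paragraph{Probes with an inaccurate estimate.} Suppose that round $t$ is a probe and that $|\log(p^\star_k/\ph_k)|>\zeta/4$ for some $k\in S$. Then
\[
I_t\ge\frac\tau K\big(1-e^{-\zeta/8}\big)^2=\Omega(K^{-5}).
\]
The expected number of such rounds is $O(K^5D)$.

\paragraph{Probes with an accurate estimate.} In every other probe, $|\log(p^\star_k/\ph_k)|\le\zeta/4$ for all $k\in S$. In particular $p^\star_k\ge\tau/2$ on $S$. Choose a witness for each such probe, fix a pair $(k,l)$, and consider only the probes of this type whose witness uses that pair. For such a round $t$, with witness matrix $W$, put
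\[
v_t=(W_k-W_l)-(W_k^\star-W_l^\star).
\]
The true log-odds of $k$ and $l$ are within $\zeta/2$ of $\log(\ph_k/\ph_l)$, so $|\ip{v_t}{x_t}|>\zeta/2$.

Let $i<t$ be another of these rounds, and put $u_j=\log(p_{W,i}(j)/p_i^\star(j))$. Then $u_k-u_l=\ip{v_t}{x_i}$, so some $j\in\{k,l\}$ has $|u_j|\ge|\ip{v_t}{x_i}|/2$. Since $\pi_i$ is uniform and $p_i^\star(j)\ge\tau/2$,
\[
H_i(W)\ge\frac\tau{2K}\Big(1-e^{-|\ip{v_t}{x_i}|/4}\Big)^2\ge\frac\tau{50K}\min\{1,\ip{v_t}{x_i}^2\}.
\]
By Lemma~\ref{lem:estimation}, we can apply Lemma~\ref{lem:eluder} with $\eta=\zeta/2$ and $A=50K(2\Gamma+2)/\tau=O(K^3D)$. Summing over the pairs $(k,l)$, the number of probes of this type is $O(K^7Dd\log(4Bn))=O(K^6D^2)$.

\paragraph{Other rounds with a wrong scale.} Suppose that round $t$ is not a probe. Let $\hat k$ maximize $\ph$, and put $\alpha=p^\star_{\hat k}/m$. We have $m\ge1/K$ and $\pi_{\hat k}\ge1/K$. If $|\alpha-1|>1/(8K)$, then
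\[
I_t\ge\pi_{\hat k}\,m\,(\sqrt\alpha-1)^2=\Omega(K^{-4}).
\]
The expected number of such rounds is $O(K^4D)$.

\paragraph{Other rounds with the right scale.} In the remaining rounds there is no probe and $|\alpha-1|\le1/(8K)$. The matrix $W^\circ\in\cC_t$ is not a witness, and its log-odds are within $1/n\le\zeta$ of those of $W^\star$. Therefore
\[
\alpha e^{-2\zeta}\ph_k\le p_k^\star\le\alpha e^{2\zeta}\ph_k\qquad\text{for all }k\in S .
\]
Summing the left inequality over $S$,
\[
\sum_{k\notin S}p_k^\star\le1-\Big(1-\frac1{8K}\Big)(1-2\zeta)(1-K\tau)\le\frac1{4K}<p^\star_{\hat k}.
\]
For $k\in S\setminus A$ we have $p_k^\star\le\alpha e^{2\zeta}m/2<p^\star_{\hat k}$. So the best class $k^\star$ lies in $A$. Also $|A|\le2/m$, and $p_k^\star\le2m$ on $A$. The last fact gives
\[
V:=\sum_k\pi_k(\ph_k-p_k^\star)^2\le\big(\sqrt m+\sqrt{2m}\big)^2I_t\le6mI_t .
\]
We finish as in the analysis of inverse gap weighting \citep{FR20}. Put $\gamma'=\gamma/m$, so that $1/(\gamma'\pi_k)=\nu-\ph_k$ on $A$. This identity and the AM--GM inequality give
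\[
p^\star_{k^\star}\le\ph_{k^\star}+\frac1{\gamma'\pi_{k^\star}}+\frac{\gamma'V}4=\nu+\frac{\gamma'V}4,\qquad
\nu-\ip\pi\ph=\frac{|A|}{\gamma'},\qquad
\ip\pi{\ph-p^\star}\le\frac1{\gamma'}+\frac{\gamma'V}4 .
\]
The regret of the round is thus at most $(|A|+1)/\gamma'+\gamma'V/2\le3/\gamma+3\gamma I_t$.

Rounds of the last type contribute at most $3n/\gamma+3\gamma D=6\sqrt{Dn}$ in expectation. Each round of another type contributes at most $1$.
\end{proof}

All our lower bounds use the following way of placing many small problems in one linear model. From now on,
\[
\Lambda:=\log(100Kn^2),\qquad\text{so that}\qquad Ke^{-\Lambda}=\frac1{100n^2}.
\]
Let $d_0,J,G$ be positive integers with $d_0+3\le d$ and $G(J+1)\le K$. Form $m=\lfloor d/(d_0+3)\rfloor$ disjoint groups of $d_0+3$ coordinates. A \emph{block} is a pair $\beta=(i,g)\in[m]\times[G]$. For $\phi$ in the unit ball of $\R^{d_0}$, let $x(\beta,\phi)$ equal $\frac12(\phi,\,1,\,g/G,\,g^2/G^2)$ on group $i$ and zero elsewhere. Its norm is at most $1$. Given injections $\iota_i:[G]\times\{0,\dots,J\}\to[K]$, the classes of block $(i,g)$ are $\iota_i(g,0),\dots,\iota_i(g,J)$. The contexts do not depend on the injections.

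\begin{lemma}\label{lem:pack}
Let $w_{\beta,j}\in\R^{d_0}$ have norm at most $B_0$ for every block $\beta$ and $0\le j\le J$. There is a matrix $W$ with row norms at most $16\sqrt d\,K^2(B_0+\Lambda)$ with the following property. At every context $x(\beta,\phi)$ with $\beta=(i,g)$, class $\iota_i(g,j)$ has score $\ip{w_{\beta,j}}\phi$. Every class outside the block has a score at least $\Lambda$ below all of these.
\end{lemma}
\begin{proof}
Let $M=2B_0+\Lambda$. If $k=\iota_i(g',j)$, let $W_k$ equal $2(w_{(i,g'),j},\,-Mg'^2,\,2Mg'G,\,-MG^2)$ on group $i$. If $k$ is not in the image of $\iota_i$, use the same formula with $g'=0$ and $w=0$. The score of class $k$ at $x((i,g),\phi)$ is then $\ip{w_{(i,g'),j}}\phi-M(g-g')^2$. For $g'\ne g$ this is at most $-B_0-\Lambda$. The row norms are at most $2\sqrt m\,(B_0+3MG^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:statlower}]
Take $d_0=J=1$ and $G=\lfloor K/2\rfloor$, with any fixed injections. There are $N=mG=\Omega(dK)$ blocks, and $N\le n$. Each context is $x(\beta,1)$ for a uniformly random $\beta$. Put $\Delta=\frac18\sqrt{N/n}$. In each block independently, favor one of the two classes at random. Choose scores in $[-1,1]$ so that, conditional on the label belonging to the block, the favored class has probability $\frac12+\Delta$. Lemma~\ref{lem:pack} gives a matrix $W^\star\in\cW$ with these scores.

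First consider the ideal process in which labels are conditioned to lie in their blocks. Changing the favored class of one block changes the law of the labeled sample by at most $(n/N)\cdot12\Delta^2=3/16$ in relative entropy. By Pinsker's inequality, the change in total variation is at most $0.31$. So in each round the learner misses the favored class with probability at least $(1-0.31)/2$, on average over the instance. The real and ideal processes can be coupled to agree except with probability $nKe^{-\Lambda}\le0.01$. In the real process the probability of a miss is therefore at least $1/3$, and each miss costs at least $\Delta$. Some instance has $\Reg_n\ge n\Delta/3=\sqrt{Nn}/24$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\paragraph{Ciphertexts.} Represent $\Z_q$ by $\{0,\dots,q-1\}$. To encrypt a bit $\mu$ under $\sk$, take an LWE sample $(a,b')$, let $b=b'+\mu\lfloor q/2\rfloor\bmod q$, and output
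\[
c=(a/q,\ b/q,\ 1)\in[0,1]^{\kappa+2}.
\]
The number $v=2(b-\ip a\sk)/q$, computed over the reals, is a linear function of $c$ and lies in $(-2\kappa,2)$. It is within $2|e|/q+1/q\le1/4$ of an integer $j(c)\equiv\mu\pmod2$. For an odd integer $j$, define
\[
\psi_j(c)=\tfrac{16}3\big((v-j)^2-\tfrac14\big).
\]
Then
\begin{equation}\label{eq:psi}
\psi_j(c)\le-1\ \text{ if }j=j(c),\qquad\qquad\psi_j(c)\ge1\ \text{ otherwise}.
\end{equation}
Since the last coordinate of $c$ is $1$, $\psi_j$ is a linear function of $c^{\otimes2}$. For $|j|=O(\kappa)$, its coefficient vector has norm $O(\kappa^2)$.

\paragraph{The random instance.} A \emph{local problem} of size $(d_0,J)$ consists of two maps on ciphertexts. The feature map $\phi(c)$ takes values in the unit ball of $\R^{d_0}$ and does not depend on the secret. The labeling $h_\sk(c)\in\{0,\dots,J\}$ equals zero exactly when $c$ encrypts $0$. We require that $\kappa\le n$, that $\phi$ is computable in time polynomial in $n$, and that $d_0+3\le d$ and $J+1\le K$. Assume $dK^2\le n$, and put
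\[
G=\max\Big\{1,\Big\lfloor\frac K{2(J+1)}\Big\rfloor\Big\},\qquad N=mG,\qquad
\theta=\Big\lfloor\frac18\sqrt{\frac{nK}N}\Big\rfloor,\qquad\rho=\frac{4\theta N}n .
\]
Since $N\le dK$, we have $\rho\le1/2$.

Draw independent uniform injections $\iota_1,\dots,\iota_m$ and an independent secret $\sk_\beta$ for each block. Given these, the examples are i.i.d. In round $t$, draw a uniform block $\beta_t=(i,g)$, a bit $\mu_t\sim\mathrm{Bernoulli}(\rho)$, and an encryption $c_t$ of $\mu_t$ under $\sk_{\beta_t}$. Set
\[
x_t=x(\beta_t,\phi(c_t)),\qquad y_t=\iota_i\big(g,h_{\sk_{\beta_t}}(c_t)\big).
\]

\begin{lemma}\label{lem:mistakes}
Fix an efficient algorithm, run with $B\le n^2$. There is a constant $C$, depending only on the polynomial time bounds for the algorithm and for $\phi$, with the following property. Suppose that $\theta\ge10$ and that circuits of size $n^C$ have advantage at most $1/10$ against LWE in dimension $\kappa$. Then the algorithm makes at least $N\theta/2$ mistakes in expectation on the random instance.
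\end{lemma}
\begin{proof}
Fix a block $\beta=(i,g)$. It suffices to show that, with probability at least $1/2$, the algorithm makes at least $\theta$ mistakes in the rounds of this block. Call $\iota_i(g,0)$ the \emph{main class} and $\iota_i(g,1),\dots,\iota_i(g,J)$ the \emph{hidden classes}.

Define the \emph{silent game} using the same examples and the same internal randomness as the real game, with one change. When $\beta_t=\beta$ and $\mu_t=1$, the learner is told that it is wrong, whatever it guessed. A \emph{trial} is a round of the silent game in block $\beta$ whose guess is not the main class. The learner is told that it is wrong in every trial. A \emph{hit} is a trial with $\yh_t=y_t$. The two games give the same feedback until the first hit. Let $Z$ be the number of rounds with $\mu_t=1$ among the first $\theta$ trials, or among all trials if there are fewer.

\emph{Hits require luck.} The silent game does not depend on the hidden classes. Condition on all randomness other than the hidden classes. Each hidden class is then uniform on a set of $K-G(J+1)+J\ge K/2$ classes. A hit requires $\mu_t=1$, so a union bound gives
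\[
\Pr[\text{a hit among the first $\theta$ trials}]\le\E\min\{1,2Z/K\}.
\]

\emph{Trials cannot be aimed.} The silent game can be simulated from $n$ LWE samples with secret $\sk_\beta$, without knowing that secret. The simulator draws the blocks, the bits, the injections and the data of the other blocks itself. In block $\beta$, it encrypts $\mu_t$ with a fresh LWE sample and computes the feedback from $\mu_t$ and the main class. It accepts with probability $\min\{1,2Z/K\}$. For each fixing of its own randomness, the simulator is a circuit of size at most $n^C$.

If the LWE samples are replaced by uniform ones, then $c_t$ is independent of $\mu_t$ in block $\beta$. The event that round $t$ is one of the first $\theta$ trials is then independent of $\mu_t$, and so $\E Z\le\rho\theta$. The acceptance probability in this case is at most
\[
\frac{2\rho\theta}K=\frac{8\theta^2N}{nK}\le\frac18 .
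\]
With true LWE samples, it follows that $\E\min\{1,2Z/K\}\le1/8+1/10$.

\emph{Conclusion.} The number of rounds with $\beta_t=\beta$ and $\mu_t=1$ is binomial with mean $4\theta$. By Chebyshev's inequality, it is below $\theta$ with probability at most $4/(9\theta)<1/20$. So with probability more than $1/2$ there are at least $\theta$ such rounds, and there is no hit among the first $\theta$ trials. On this event the silent game reports at least $\theta$ wrong guesses in block $\beta$. At most $\theta$ trials occur up to and including the $\theta$-th such report. The real game therefore agrees with the silent game through that round, and has at least $\theta$ mistakes in the block.
\end{proof}

In both applications of the lemma we will have, for large $n$, a local problem and local weights of norm at most $B_0$ with
\begin{equation}\label{eq:small}
(d_0+3)(J+1)\le n^{\eps/2},\qquad B_0\le n^{\eps/2}.
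\end{equation}
We record the consequences when $d\ge n^\eps$, $dK^2\le n^{1-\eps}$ and $n$ is large. The matrix from Lemma~\ref{lem:pack} lies in $\cW$ for $B=\lceil\sqrt d\,K^2n^\eps\rceil\le n^2$. We have $nK/N\ge n/d\ge n^\eps$, so $\theta\ge10$. Finally $N\ge dK/(8(d_0+3)(J+1))$, and hence
\begin{equation}\label{eq:final}
\frac{N\theta}4-1\ \ge\ \frac{\sqrt{nKN}}{40}-1\ \ge\ n^{-\eps}K\sqrt{dn}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\kappa=\lceil n^{\eps/10}\rceil$. Every polynomial in $n$ is bounded by a polynomial in $\kappa$, so Assumption~\ref{ass:poly} gives the hardness needed in Lemma~\ref{lem:mistakes}.

Let $\phi(c)=c^{\otimes2}/(\kappa+2)^2$. Identify the nonzero local labels with the $J=\kappa+1$ odd integers in $[-2\kappa,2]$. An encryption $c$ of $1$ gets the label $j(c)$. Give label $0$ the score $0$, and give the odd label $j$ the score $-\Lambda\psi_j(c)$. These scores are linear in $\phi(c)$ with $B_0=O(\Lambda\kappa^4)$. So \eqref{eq:small} holds, and $J+1\le K$.

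Let $W^\star$ be the matrix from Lemma~\ref{lem:pack}. By \eqref{eq:psi}, the score of $y_t$ exceeds every other score by at least $\Lambda$. The random instance is therefore separable, and $\sm(W^\star x_t)_{y_t}\ge1-Ke^{-\Lambda}$. Now draw the labels from $\sm(W^\star x_t)$ instead, which gives a well-specified instance. The two label sequences agree except with probability $1/(100n)$. So the expected number of mistakes changes by at most $0.01$. The Bayes classifier makes at most $0.01$ mistakes in expectation. By Lemma~\ref{lem:mistakes}, the regret averaged over secrets and injections is at least $N\theta/2-1$. Fix secrets and injections that attain at least the average, and apply \eqref{eq:final}.
\end{proof}

\subsection{Proofs from Section~\ref{sec:surrogate}}\label{app:surrogate}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Fix $\xi\in(1/\alpha,2)$ and take $\kappa=\lceil(\log n)^\xi\rceil$. Since $\alpha\xi>1$, the quantity $2^{\kappa^\alpha}$ eventually exceeds every polynomial in $n$. So Assumption~\ref{ass:subexp} gives the hardness needed in Lemma~\ref{lem:mistakes}.

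Fix a secret $\sk$. The variable $X=2\ip a\sk/q$ is a sum of $\kappa$ independent variables in $[0,2]$. With $R=\sqrt{2\kappa\log(2\kappa^2)}$, Hoeffding's inequality gives $\Pr[|X-\E X|>R]\le\kappa^{-2}$. We also have $|j(c)+X|\le3$. Let $I_\sk$ be a set of exactly $h=\lceil R\rceil+4$ consecutive odd integers that contains all odd integers within $R+3$ of $-\E X$. An encryption of $1$ then has $j(c)\in I_\sk$ except with probability $\kappa^{-2}$.

Take $J=2$. An encryption of $1$ gets label $1$ if $j(c)\in I_\sk$, and label $2$ otherwise. The three scores are
\[
z_0=0,\qquad z_1=-\Lambda\prod_{j\in I_\sk}\psi_j(c),\qquad z_2=-\Lambda .
\]
They are linear in $\phi(c)=c^{\otimes2h}/(\kappa+2)^{2h}$, which does not depend on the secret. Both $d_0$ and $B_0/\Lambda$ are at most
\[
\kappa^{O(h)}=\exp\big(O(\sqrt\kappa\,\log^{3/2}\kappa)\big)=n^{o(1)},
\]
because $\xi<2$. So \eqref{eq:small} holds, and $J+1=3\le K$.

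Let $W$ be the matrix from Lemma~\ref{lem:pack}. We bound its loss using \eqref{eq:psi}.
\begin{itemize}
\item On local label $0$, all factors in the product are at least $1$, so $z_1\le-\Lambda$. The loss is at most $Ke^{-\Lambda}$.
\item On local label $1$, one factor is at most $-1$ and the others are at least $1$, so $z_1\ge\Lambda$. The loss is at most $Ke^{-\Lambda}$.
\item On local label $2$, again $z_1\le-\Lambda$. The loss is at most $\Lambda+Ke^{-\Lambda}$.
\end{itemize}
Label $2$ occurs with probability at most $\rho\kappa^{-2}$. Since $\Lambda=O(\log n)$ and $\kappa\ge\log n$, for large $n$ we obtain
\[
\E\sum_{t=1}^n\ell(Wx_t,y_t)\le nKe^{-\Lambda}+n\rho\Lambda\kappa^{-2}\le1+\frac{4N\theta\Lambda}{\kappa^2}\le1+\frac{N\theta}4 .
\]
By Lemma~\ref{lem:mistakes}, the surrogate regret averaged over secrets and injections is at least $N\theta/4-1$. Fix a choice that attains at least the average, and apply \eqref{eq:final}.

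For the last assertion, take $K=3$ and $d=\lceil n^\eps\rceil$, so that $B=O(n^{3\eps/2})$. A bound of $\mathrm{poly}(d,B)\cdot n^{1/2-c}$ would equal $n^{1/2-c+O(\eps)}$, which contradicts the lower bound when $\eps$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:surupper}]
We run multiplicative weights over $\cN$ and clip small probabilities, a device used for small-loss bounds by \citet{AKLLS17}. Expert $W$ recommends the sharpened distribution $\xi_W=\sm(2Wx_t)$. All weights start at $1$. In round $t$, let $\bar\xi$ be the weighted average of the recommendations. Let $S=\{k:\bar\xi_k\ge1/(20K)\}$ and $Z=\sum_{k\in S}\bar\xi_k\ge19/20$. Guess from $\pi_k=\ind\{k\in S\}\,\bar\xi_k/Z$. After a mistake, multiply the weight of each $W$ by
\[
1-\eta\,\xi_W(\yh_t)/\pi(\yh_t),\qquad\text{where }\eta=1/(400K).
\]
After a correct guess, do nothing.

Each mistake multiplies the total weight by $1-\eta Z\le e^{-19\eta/20}$. The quantity subtracted in the update is at most $1/20$, and $\log(1-u)\ge-\frac{20}{19}u$ for $0\le u\le1/20$. Also, the conditional expectation of $\ind\{\yh_t\ne y_t\}\,\xi_W(\yh_t)/\pi(\yh_t)$ is at most $1-\xi_W(y_t)$. Fix the sequence and let $M$ be the number of mistakes. Comparing the final weight of any $W\in\cN$ with the final total weight gives
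\begin{equation}\label{eq:mw}
\E M\le\Big(\frac{20}{19}\Big)^2\sum_{t=1}^n\big(1-\sm(2Wx_t)_{y_t}\big)+\frac{20}{19}\cdot\frac{\log|\cN|}\eta .
\end{equation}
For scores $z$ and a label $y$, put $o=\sum_{k\ne y}e^{z_k-z_y}$. Then
\[
1-\sm(2z)_y\le\frac{o^2}{1+o^2}\le\frac56\cdot\frac{2o}{2+o}\le\frac56\log(1+o)=\frac56\,\ell(z,y),
\]
where the second inequality follows from $2o^2-6o+5>0$. Since $(20/19)^2\cdot5/6<1$, the first term in \eqref{eq:mw} is at most $\sum_t\ell(Wx_t,y_t)$. By \eqref{eq:lip}, passing from $\cW$ to $\cN$ increases the best total loss by at most $1$.
\end{proof}

\section{Efficient Implementation}\label{app:implementation}

We use the following consequence of the results of \citet{LV07}. Let a convex body in $\R^m$ contain the unit ball and lie in the ball of radius $R$, and let $f$ be convex and $L$-Lipschitz on it. Given membership and evaluation oracles, one can sample within total variation $\delta$ of the density proportional to $e^{-f}$ in time $\mathrm{poly}(m,R,L,1/\delta)$. This applies to $P_t$ with $m=dK$, $R=B\sqrt K$ and $L=2n$.

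\begin{proof}[Proof of Proposition~\ref{prop:time}]
Define $P_t$ from the distributions $\pi_1,\dots,\pi_{t-1}$ that were actually played. Inequality \eqref{eq:budget} then holds however these were computed, as long as they have positive entries. So it suffices to compute a $\pi_t$ that satisfies \eqref{eq:balance}, for the exact vector $r(\pi_t)$ in \eqref{eq:r}, with probability at least $1-1/n$. The failures add at most $1$ to the regret, and $8\sqrt{2KDn}+1\le12\sqrt{KDn}$.

Let $\Pi=\{\pi\in\Delta_K:\min_k\pi_k\ge\lambda/2\}$. For every $p\in\Delta_K$, the function $\pi\mapsto p_k/\ip\pi p$ on $\Pi$ takes values in $[0,2/\lambda]$ and is $(4/\lambda^2)$-Lipschitz for the $\ell_1$ norm. Draw $M$ independent samples from $P_t$, and let $\hat r$ be the empirical version of \eqref{eq:r}. Apply Hoeffding's inequality on an $\ell_1$-net of $\Pi$ of radius $\lambda^3/64$, which has size $(O(1)/\lambda^3)^K$. For $M=O(\lambda^{-4}K\log(n/\lambda))$, this gives
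\[
\sup_{\pi\in\Pi}\ \max_k|\hat r_k(\pi)-r_k(\pi)|\le\lambda/2
\]
with probability at least $1-1/(2n)$. Using the approximate sampler with $\delta=1/(2nM)$ adds at most $1/(2n)$ to the failure probability.

Let $\pi^\circ$ maximize the objective of Algorithm~\ref{alg:kelly} with $P_t$ replaced by the empirical distribution. As in the proof of Theorem~\ref{thm:efficient}, $\hat r_k(\pi^\circ)+\lambda/\pi^\circ_k=1+\lambda K\le3/2$. In particular $\pi^\circ_k\ge2\lambda/3$, so $\pi^\circ\in\Pi$. The objective is $\lambda$-strongly concave on the simplex. The ellipsoid method therefore finds, in polynomial time, a rational $\pi_t\in\Pi$ with $\|\pi_t-\pi^\circ\|_1\le\lambda^3/16$. The map $\pi\mapsto\hat r_k(\pi)+\lambda/\pi_k$ is $(8/\lambda^2)$-Lipschitz on $\Pi$. Hence
\[
r_k(\pi_t)+\lambda/\pi_t(k)\le1+\lambda K+\lambda/2+\lambda/2\le1+2\lambda K ,
\]
which is \eqref{eq:balance}. Since $1/\lambda\le2K+\sqrt{Kn}$, every step takes polynomial time.
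\end{proof}

\end{document}
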